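# Second-Order Convergence of Linear Dual Aggregation for Multi-Resource Covering Problems with Smooth Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In set-covering formulations of cutting and packing problems, the optimal dual values often resemble a piecewise-linear function of the item weights. Porumbel and Clautiaux turned this observation into a method: they split the items into $k$ groups and force the dual values to be linear on each group. They left open the case of several resources, and the structure of good dual solutions under a maximum-waste constraint.

We study all models in which the feasibility and the cost of a column depend only on its total consumption of $d$ resources. We assume that no dual value needs to exceed half of the smallest column cost. In vector packing, this holds when every item fits twice in a bin. We prove that some optimal dual solution has a demand-weighted curvature of at most three times the curvature of the demand vector. For smooth demands and fixed $d$, linear aggregation over $k$ boxes therefore loses only $O(k^{-2/d})$ per item. The constant does not depend on the number of items, the capacity, the feasible totals or the costs.

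The same rate holds with high probability for sparse random instances, for fixed $k$ and growing capacity $C$, once the number of items is well above $\sqrt{C^d\log C}$. When load-dependent costs are allowed, the exponent is optimal: equality aggregation over boxes can lose $\Omega(k^{-1/d})$ per item, and polynomials of any fixed degree can lose $\Omega(k^{-2/d})$.

## 1 Introduction

Column Generation (CG) computes strong bounds for cutting and packing problems [8], but its dual solutions may need many iterations to become useful. One remedy is to search for them in a space of small dimension. Porumbel and Clautiaux [14] partition the items into $k$ groups and require the dual values in each group to be a linear function of the resource consumptions. (As in their work, a linear function may have a constant term.) This gives an inner approximation of the dual polytope, and so a valid bound for every $k$.

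Their experiments show that very few groups often suffice. Their worst-case guarantee concerns a single group for the cutting-stock problem. They also test a variant with maximum waste, for which they note that the structure of good dual solutions is unknown, and they propose several resources as future work. In these settings it is not clear that aggregation should work at all. A maximum-waste constraint destroys the monotonicity of the dual values, and with two resources the items may be pairwise incomparable.

This paper identifies a reason for piecewise linearity that does not rely on monotonicity. Two items in a column can exchange some resource without changing the total. In a tight column, the dual function can therefore be strictly convex at only one item, and it must be at least as concave at the others. With three items per column, concavity outweighs convexity by a factor of two. On the other hand, convexity and concavity nearly cancel when they are summed against a smooth demand. Both must then be small.

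All our results concern columns whose feasibility and cost depend only on their total consumption. The upper bounds apply to the CG optimum under assumption (H) of Section 2.1, which limits the dual values to half of the smallest column cost.

1. Some optimal dual solution has weighted second differences bounded by three times those of the demand (Theorem 1).
2. This solution is close to a *feasible* groupwise-linear solution, with an error controlled by the second differences of the demand (Theorem 2). Smooth demands give a loss of $O(k^{-2/d})$ per item.
3. With load-dependent costs and box-shaped groups, constant functions can be quadratically worse, and higher degrees do not improve the exponent (Theorem 3). Without smoothness, two resources already rule out any rate that is independent of the number of items (Proposition 2).
4. With one resource, the rate $O(k^{-2})$ also holds for demands of bounded variation that are bounded below on an interval (Theorem 4).
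5. For fixed $k$, the rate extends to large sparse random samples of a smooth profile, or of a uniform profile when $d=1$ (Theorem 5).

Section 2 gives the model and discusses earlier work. Section 3 proves the two main theorems. Section 4 compares aggregations of different degrees. Section 5 treats cutting-stock problems, Section 6 treats random instances, and the last section concludes.

## 2 Context, Motivation and Literature Review

### 2.1 Set-Covering Formulations with Several Resources

We identify an item with its vector of resource consumptions. An instance consists of:

- a finite set of items $X\subset\mathbb Z_+^d\setminus\{0\}$;
- real demands $b(x)\ge0$ for $x\in X$, with total $n_b=\sum_x b(x)$;
- a cost function $c:\mathbb Z_+^d\to[1,\infty]$ that is finite at finitely many points.

A *configuration* is a nonempty multiset $a$ of items whose total consumption $w(a)=\sum_x a(x)x$ has finite cost. For a function $y$ on $X$, we write $y(a)=\sum_x a(x)y(x)$. The dual of the set-covering relaxation is

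$$
\mathrm{OPT_{CG}}=\max\{b^\top y:\ y\in\mathcal P\},\qquad
\mathcal P=\{y\in\mathbb R_+^X:\ y(a)\le c(w(a))\ \text{ for all configurations } a\}. \tag{2.1}
$$

The model of [14] has $d=1$, with $c=1$ on $[C^-,C^+]$ and $c=\infty$ elsewhere. Vector packing has $c=1$ on $[0,C]^d$. Multiple stock lengths, reusable leftovers and load-dependent costs also fit (2.1). As in [8], the number of copies of an item in a configuration is not limited by its demand.

Let $\mathcal P(u)=\mathcal P\cap[0,u]^X$, and let $\mathrm{OPT}(u)$ be the maximum of $b^\top y$ over $\mathcal P(u)$. Our upper bounds are stated for $\mathrm{OPT}(1/2)$, without further hypothesis on $c$. They apply to the CG optimum under the following assumption.

**(H)** $\quad\mathrm{OPT}(1/2)=\mathrm{OPT_{CG}}$.

Assumption (H) holds if every item occurs at least twice in some configuration of cost 1. For cutting stock and vector packing, it is enough that no item uses more than half of any capacity.

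**Definition 1.** *A box is a product of $d$ intervals. The bound $\mathrm{lb}_k$ is the largest value of $b^\top y$ over all partitions of the items by at most $k$ disjoint boxes, and all $y\in\mathcal P$ of the form $y(x)=(\alpha^j)^\top x+\beta^j$ on each box $j$.*

For $d=1$ and a fixed partition, these solutions form the polytope $\mathcal P_k$ of [14]. In general, the aggregated model has $(d+1)k$ variables.

We extend $b$ and all dual solutions by zero outside $X$. We write $|v|$ for the maximum norm of a vector, and $\|f\|=\sum_{x\in\mathbb Z^d}|f(x)|$.

**Definition 2.** *The second difference of $f$ in direction $v\in\mathbb Z^d$ is*
$$\delta_vf(x)=f(x+v)-2f(x)+f(x-v).$$
*The curvature of the demand at scale $s$ is $\omega(b,s)=\max_{|v|\le s}\|\delta_vb\|$.*

The values of $\delta_vb$ sum to zero. Its positive and negative parts thus both have mass $\|\delta_vb\|/2$.

### 2.2 Aggregation and the Shape of Dual Solutions

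Dynamic constraint aggregation [7] and dual-optimal inequalities [2] restrict the dual space in order to stabilize CG. The linear restrictions of [14] are motivated by dual-feasible functions, most of which are piecewise linear [3]. Lueker [12] used such functions to analyze item sizes that are uniform on an interval. In the theory of Gomory and Johnson [9], linearity follows when a function is additive over a whole region; see [11] for dual-feasible functions. We do not assume that such a region exists.

With several resources, Bansal, Eliáš and Khan [1] showed that rounding to a constant number of item types cannot give an approximation scheme. Karger and Onak [10] obtained approximation schemes for smoothed and random instances by rounding. Such rounding relies on the fact that an item can replace a larger one, which fails under a maximum-waste constraint. We know of no earlier convergence rate for linear aggregation with several resources or with two-sided constraints.

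Several of our tools have counterparts elsewhere. Second-order conditions at tight tuples are standard in multi-marginal optimal transport [13]. They are combined with integration by parts in [5], to obtain bounded-variation estimates for two marginals. Random variables with a constant sum are the subject of joint mixability [15]. Approximation by repeated averaging is classical [6]. Section 6 follows the transference idea of additive combinatorics, in which a function on a sparse pseudorandom set is replaced by a dense model; see [4].

## 3 Curvature and Linear Aggregation of Optimal Dual Solutions

We first collect the optimality conditions, then bound the curvature, and finally construct the aggregated solution.

### 3.1 Exchanges inside a Tight Configuration

**Proposition 1.** *Let $0<u<1/2$, and let $y$ be optimal over $\mathcal P(u)$. There are multipliers $\lambda_a\ge0$, with coverage $m(x)=\sum_a\lambda_a a(x)$, that satisfy the following. Call a configuration $a$ used if $\lambda_a>0$.*

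1. *If $y(x)>0$, then $m(x)\le b(x)$. If $y(x)<u$, then $m(x)\ge b(x)$.*
2. *Every used configuration contains at least three item copies of positive dual value.*
3. *If $x$ and $x'$ are two copies in a used configuration, and $x+v,\ x'-v\in X$, then*
$$y(x+v)-y(x)\le y(x')-y(x'-v). \tag{3.1}$$

*Proof.* Take optimal multipliers for the configuration constraints. Complementary slackness gives the first property, and also $y(a)=c(w(a))$ for every used $a$. The second property follows from $c(w(a))\ge1>2u$. For the third, replace $x,x'$ by $x+v,x'-v$. The new configuration has the same total and the same cost, so its dual value is at most $y(a)$. □

### 3.2 The Curvature Inequality

**Theorem 1.** *For $0<u<1/2$, every optimal solution $y$ over $\mathcal P(u)$ satisfies*
$$\sum_x b(x)\,|\delta_vy(x)|\ \le\ 3\,\|\delta_vb\|\qquad\text{for all }v\in\mathbb Z^d. \tag{3.2}$$
*At least one optimal solution over $\mathcal P(1/2)$ also satisfies (3.2).*

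*Proof.* Fix $v$ and put $W=\|\delta_vb\|$. Note that $|\delta_vy|\le1$ everywhere. Call $x\in X$ *interior* if $x+v$ and $x-v$ are both in $X$. Let $B$ be the set of the other items. Each item of $B$ is at displacement $\pm v$ from a point $z\notin X$, where $\delta_vb(z)=b(z+v)+b(z-v)$. Hence
$$\sum_{x\in B}b(x)\le\sum_{z\notin X}\delta_vb(z)\le W/2. \tag{3.3}$$

Let $\kappa^+$ and $\kappa^-$ be the positive and negative parts of $\delta_vy$ on interior items, and zero on $B$. Let $S^\pm=b^\top\kappa^\pm$. Let $\chi$ be the indicator of the items of $B$ with positive dual value.

Adding (3.1) for $v$ and for $-v$ gives
$$\delta_vy(x)+\delta_vy(x')\le0 \tag{3.4}$$
for any two interior copies in a used configuration $a$. We claim that
$$2\kappa^+(a)\le\kappa^-(a)+\chi(a). \tag{3.5}$$
This is clear if $\kappa^+(a)=0$. Otherwise, (3.4) shows that exactly one copy $x$ has $\kappa^+(x)>0$. At least two other copies have positive dual value. Each of them is either interior, with $\kappa^-\ge\kappa^+(x)$ by (3.4), or has $\chi=1\ge\kappa^+(x)$. This proves (3.5).

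Multiply (3.5) by $\lambda_a$ and sum over $a$, to get $2m^\top\kappa^+\le m^\top\kappa^-+m^\top\chi$. Where $\kappa^+>0$, we have $y<u$, so $m\ge b$. Where $\kappa^->0$ or $\chi>0$, we have $y>0$, so $m\le b$. With (3.3), this yields
$$2S^+\le S^-+W/2. \tag{3.6}$$

Summation by parts and $0\le y\le1/2$ give
$$\sum_x b(x)\delta_vy(x)=\sum_x y(x)\delta_vb(x)\ge-W/4.$$
On $B$ we have $\delta_vy\le1/2$, so $B$ contributes at most $W/4$ to the left side. Therefore $S^-\le S^++W/2$. Together with (3.6), this gives $S^+\le W$ and $S^-\le3W/2$. The left side of (3.2) is at most $S^++S^-+W/2\le3W$.

Finally, scaling shows that $\mathrm{OPT}(u)\ge2u\,\mathrm{OPT}(1/2)$. Any limit point of optimal solutions as $u\uparrow1/2$ is thus optimal over $\mathcal P(1/2)$, and it inherits (3.2). □

**Remark 1.** The third item is essential to this argument. Consider cutting stock with all weights in $(C/3,2C/3)$ and $b(x)=b(C-x)$. Every nondecreasing $y\ge0$ with $y(x)+y(C-x)=1$ is optimal, however irregular it is and however smooth $b$ is.

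### 3.3 Construction of a Feasible Groupwise-Linear Solution

Inequality (3.2) is an average statement, whereas a valid bound must satisfy every dual constraint. We obtain pointwise control by smoothing $y$ in a way that preserves feasibility.

**Theorem 2.** *Partition $\mathbb Z^d$ into cubes with $s$ points per side. Let $y\in\mathcal P(1/2)$ satisfy (3.2). There is a function $\tilde y:\mathbb Z^d\to[0,1/2]$, linear on each cube, whose restriction to $X$ belongs to $\mathcal P$, and such that*
$$\sum_x b(x)\,|y(x)-\tilde y(x)|\le K_d\,\omega(b,5s),\qquad K_d=900\,d^4\,11^d .$$
*In particular, linear aggregation over these cubes gives a bound of at least $\mathrm{OPT}(1/2)-K_d\,\omega(b,5s)$.*

*Proof.* Write $\omega=\omega(b,5s)$. Let $\xi_1,\dots,\xi_4$ be independent and uniform on $\{0,\dots,s-1\}^d$, and let $Z=\xi_1+\xi_2-\xi_3-\xi_4$. This vector is symmetric, satisfies $|Z|\le2s$, and takes each value with probability at most $s^{-d}$. Define
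$$F(x)=\mathbb E\,y(x+Z),\qquad D(x)=\Pr[x+Z\notin X].$$
By symmetry, $F-y=\frac12\mathbb E\,\delta_Zy$. Hence (3.2) gives
$$\sum_x b(x)|y(x)-F(x)|\le\tfrac32\omega. \tag{3.7}$$

*Step 1: the restriction of $(F-D)_+$ to $X$ belongs to $\mathcal P$.* Take a configuration $a$ and consider its copies with $F>D$. If there is at most one, the value of $a$ is at most $1/2$. Otherwise, split these copies into blocks of two or three.

For a block $x_1,\dots,x_r$, draw independent vectors $U_1,\dots,U_r$ distributed as $\xi_1+\xi_2$. Put $z_i=x_i+U_i-U_{i+1}$, with cyclic indices. Then $\sum z_i=\sum x_i$, and each $z_i$ is distributed as $x_i+Z$. If all the $z_i$ are in $X$, replace the block by them. If not, leave it unchanged. In both cases, the resulting block has $y$-value at least
$$\sum_{i=1}^r\big(y(z_i)-\mathbf 1[z_i\notin X]\big),$$
because in the second case this expression is at most $2\cdot\frac12-1=0$.

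The resulting configuration has total $w(a)$, so its $y$-value is at most $c(w(a))$. Taking expectations proves the claim.

*Step 2: $F$ is nearly linear around each cube.* Let $e_1,\dots,e_d$ be the unit vectors. Let $\mathcal V$ consist of the $d^2$ vectors $se_i$ and $s(e_i-e_j)$, $i\ne j$. Put
$$g(z)=\mathbf 1[z\notin X]+\sum_{v\in\mathcal V}|\delta_vy(z)|.$$
Then $0\le g\le d^2+1$, and $b^\top g\le3d^2\omega$ by (3.2).

For a cube $Q$, let $Q'$ and $Q''$ be the sets of lattice points within distance $s$ and $4s$ of $Q$. Define $\gamma_Q=s^{-d}\sum_{z\in Q''}g(z)$. Note that $D\le\gamma_Q$ on $Q$.

Write $\Delta_vf(x)=f(x+v)-f(x)$. Averaging over coordinate $i$ of $\xi_1$ and coordinate $j$ of $\xi_2$ produces telescoping sums, which give
$$\Delta_{e_i}\Delta_{e_j}F(x)=s^{-2}\,\mathbb E\,\Delta_{se_i}\Delta_{se_j}y(x+Z').$$
Here $Z'$ is $Z$ with those two scalar terms removed. We still have $|Z'|\le2s$, and each value of $Z'$ has probability at most $s^{-d}$. Mixed differences reduce to second differences through the identity
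$$2\Delta_v\Delta_{v'}y(z)=\delta_vy(z+v)+\delta_{v'}y(z+v')-\delta_{v-v'}y(z+v+v').$$
It follows that $|\Delta_{e_i}\Delta_{e_j}F|\le2s^{-2}\gamma_Q$ on $Q'$.

Let $\ell$ be the linear function with the same value and the same forward differences as $F$ at the lowest corner of $Q'$. Every point of $Q'$ is reached from this corner by an increasing lattice path of at most $3ds$ steps. Summing twice along this path gives
$$|F-\ell|\le E_Q:=18d^2\gamma_Q\qquad\text{on }Q'. \tag{3.8}$$

*Step 3: definition of $\tilde y$.* If $\ell\ge2E_Q$ throughout $Q$, put $\tilde y=\ell-2E_Q$ on $Q$. By (3.8), we then have $F-3E_Q\le\tilde y\le F-E_Q\le F-D$.

Otherwise, put $\tilde y=0$ on $Q$, and choose $x_0\in Q$ with $\ell(x_0)<2E_Q$. For $x\in Q$, the reflected point $2x_0-x$ lies in $Q'$, where $\ell\ge F-E_Q\ge-E_Q$. Thus $\ell(x)=2\ell(x_0)-\ell(2x_0-x)\le5E_Q$, and $F(x)\le6E_Q$.

In both cases,
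$$0\le\tilde y\le(F-D)_+\quad\text{and}\quad0\le F-\tilde y\le108d^2\gamma_Q\qquad\text{on }Q. \tag{3.9}$$
By Step 1, $\tilde y$ is feasible.

*Step 4: total error.* Since $b\ge0$, we have $b(z+v)\le2b(z)+|\delta_vb(z)|$. For $|v|\le5s$, this gives
$$\sum_z b(z+v)g(z)\le6d^2\omega+(d^2+1)\omega\le8d^2\omega .$$
A point of $Q$ and a point of $Q''$ are at distance at most $5s$. Therefore
$$\sum_Q\gamma_Q\sum_{x\in Q}b(x)\le s^{-d}\sum_{|v|\le5s}\sum_z b(z+v)g(z)\le11^d\cdot8d^2\omega .$$
Combining this with (3.7) and (3.9) proves the bound. The last assertion follows from Theorem 1. □

**Corollary 1.** *Let $X\subseteq[0,C]^d$, and let $c$ be any cost function.*

1. *Let $\varphi\ge0$ be a nonzero, twice continuously differentiable function on $\mathbb R^d$, supported in $[0,1]^d$. If $b(x)$ is proportional to $\varphi(x/C)$ on $\mathbb Z^d$, and $C$ is large enough in terms of $\varphi$, then*
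$$\mathrm{OPT}(1/2)-\mathrm{lb}_k=O_\varphi(k^{-2/d})\,n_b .$$
2. *Let $b$ be the convolution of an arbitrary demand vector with the law of $\xi-\xi'$, where $\xi,\xi'$ are independent and uniform on a cube with at least $\sigma C$ points per side. Then*
$$\mathrm{OPT}(1/2)-\mathrm{lb}_k=O_d(\sigma^{-2}k^{-2/d})\,n_b .$$

*In both cases, a regular grid achieves the bound.*

*Proof.* Take $s=\lceil(C+1)/\lfloor k^{1/d}\rfloor\rceil$, so that at most $k$ cubes cover $X$. If $s=1$, there is no loss. Otherwise $s=O(Ck^{-1/d})$.

In the first case, Taylor's formula gives $\omega(b,5s)=O_\varphi(s^2/C^2)\,n_b$. In the second, a shift by $v$ changes each of the two uniform laws by at most $2d|v|/(\sigma C)$ in norm. Applying one difference to each factor of the convolution gives $\|\delta_vb\|\le n_b\,(2d|v|/(\sigma C))^2$. Theorem 2 concludes the proof. □

Thus $O(\varepsilon^{-d/2})$ dual variables give a loss of $\varepsilon$ per item, and the groups can be chosen without looking at $c$. If $c=\infty$ outside $[0,C]^d$, the solution $y(x)=\sum_ix_i/(2dC)$ shows that $\mathrm{OPT}(1/2)=\Omega_\varphi(n_b)$ in the first case. The bound is then also a relative error.

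## 4 Comparing Equality, Linear and Polynomial Aggregations

Equality aggregation uses polynomials of degree zero on each group. One could also use degrees larger than one. The next result shows that, in our model, degree one is the smallest degree that reaches the best exponent.

**Theorem 3.** *For each $d$ there is a profile $\varphi$, as in Corollary 1, with the following property. For every degree $q\ge0$, every $k$ and all sufficiently large $C$, there is an instance with $b(x)=\varphi(x/C)$ such that:*

- *the cost is increasing and concave on $[0,C]^d$ and infinite elsewhere, and (H) holds;*
- *every $y\in\mathcal P$ that is a polynomial of degree at most $q$ on each of $k$ boxes satisfies*
$$\mathrm{OPT_{CG}}-b^\top y\ \ge\ \begin{cases}\Omega_d(k^{-1/d})\,n_b&\text{if }q=0,\\ \Omega_{d,q}(k^{-2/d})\,n_b&\text{if }q\ge1.\end{cases}$$

*Proof.* Let $X$ be the set of lattice points of $(C/4,C/3]^d$, so that a configuration has at most three items. Choose $\varphi$ supported in $[1/4,1/3]^d$, with $\varphi\ge1$ on a smaller cube. Then $b\ge1$ on a lattice cube $R$ with $S=\Theta(C)$ points per side, and $n_b=\Theta(C^d)$.

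The case $q=1$ follows from the case $q=2$, so assume $q\ne1$. Put $L=S(2k)^{-1/d}$ and $t=\lfloor L/(q+2)\rfloor$. We have $t\ge2$ for large $C$. For $0\le z\le C/3$, let
$$h(z)=\frac{3z}{C}-\frac{z^2}{C^2}+\Big(\frac{t}{\pi C}\Big)^2\cos\frac{\pi z}{t}.$$
This function is concave, with $h'\ge2/C$ and $0\le h\le1$. Define
$$f(x)=\frac13+\frac1{6d}\sum_{i=1}^dh(x_i),\qquad c(w)=3f(w/3)\quad\text{for }w\in[0,C]^d .$$
Then $1/3\le f\le1/2$ and $c\ge1$. The solution $f$ is feasible: three-item constraints follow from concavity, and the others from $f\le1/2$. The configurations $\{x,x,x\}$ force $y\le f$ for every $y\in\mathcal P$. Hence $f$ is optimal, (H) holds, and the loss of $y$ is at least $\sum_{x\in R}|f(x)-y(x)|$.

Intersect the $k$ boxes with $R$. Those with fewer than $L$ points on every side cover at most half of $R$. In each other box, choose a direction with at least $L$ points. At least half of this box can be tiled by *runs* of $(q+2)t$ consecutive points in that direction. We obtain at least $S^d/(4(q+2)t)$ disjoint runs.

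On a run, apply the difference of order $q+1$ and step $t$ to $f-y$, starting from each of the first $t$ points. These $t$ differences involve disjoint sets of points, their coefficients are at most $2^{q+1}$ in absolute value, and they annihilate $y$.

If $q=0$, each difference is at least $t/(3dC)$. The run thus contributes $\Omega_d(t^2/C)$ to the loss.

If $q\ge2$, the difference starting at coordinate $z$ equals
$$\frac{(-2)^{q+1}}{6d}\Big(\frac t{\pi C}\Big)^2\cos\frac{\pi z}t .$$
Over $t$ consecutive integers, $\sum|\cos(\pi z/t)|\ge\sum\cos^2(\pi z/t)=t/2$. The run thus contributes $\Omega_d(t^3/C^2)$.

Summing over the runs and using $t/C=\Theta_{d,q}(k^{-1/d})$ proves both bounds. □

Some hypothesis on the demands is needed, even for unit costs.

**Proposition 2.** *There are vector-packing instances with two resources, all consumptions at most $C/3$, and $n_b$ arbitrarily large, such that $\mathrm{OPT_{CG}}\ge n_b/3$ and $\mathrm{lb}_k\le n_b/4+O(k)$ for all $k$. This remains true if the groups are arbitrary convex sets.*

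*Proof.* Let $C=12T$, and take the items $x_j=(3T+j,\,3T-j)$ for $|j|\le T$. Five items never fit, and four items fit exactly when their indices sum to zero. Give demand 1 to the items with $j\equiv1\pmod5$, and demand $1/T$ to the others. Four items of the first kind never fit together. The value $1/3$ on these items and $0$ elsewhere is therefore feasible, and has objective value $n_b/3-O(1)$. Setting the small demands to zero instead gives exactly $n_b/3$, and the argument below covers both choices.

For any $y\in\mathcal P$, we have $0\le y\le1/3$ and $2y(x_j)+2y(x_{-j})\le1$. Hence $\sum_jy(x_j)\le(2T+1)/4$. A convex group corresponds to an interval of indices, on which a linear $y$ is monotone. The sum of $y$ over one residue class modulo 5 in this interval is at most one fifth of the full sum, plus $O(1)$. Adding over the groups gives $b^\top y\le n_b/4+O(k)$. □

## 5 Cutting-Stock Application: Demands with Jumps

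A demand that is uniform on an interval is not smooth at its endpoints. With one resource, the exchange argument can be applied separately to each slope, and this handles such jumps. The result covers the classical and the maximum-waste problems alike.

**Theorem 4.** *Let $d=1$, and suppose that the items of positive demand form an interval $I$ of consecutive integers. Put*
$$V=\frac{\sum_{x\in\mathbb Z}|b(x+1)-b(x)|}{\min_{x\in I}b(x)}\ \ge2 .$$

1. *Let $0<u<1/2$, and let $y$ be optimal over $\mathcal P(u)$. The sequence of slopes $y(x+1)-y(x)$ within $I$ crosses any level $\theta$ that is not itself a slope at most $4V$ times.*
2. *We have $\mathrm{OPT}(1/2)-\mathrm{lb}_k=O(V^4k^{-2})\,n_b$. This is achieved by a function with values in $[0,1/2]$.*

*Proof.* Let $T$ be the numerator of $V$. Call an inner point of $I$ a *valley* if its left slope is below $\theta$ and its right slope is above $\theta$. Call it a *peak* in the opposite case. Let $b_{\rm val}$ and $b_{\rm peak}$ be the total demands of these two sets.

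Suppose that a used configuration contains a valley. By (3.1) with $v=\pm1$, every other copy at an inner point of $I$ is a peak. Copies of positive dual value have $b\ge m>0$, so they lie in $I$. The configuration therefore contains exactly one valley, and at least two copies that are peaks or endpoints of positive dual value.

Valleys have $y<u$ and peaks have $y>0$. The endpoints have total demand at most $T$. Proposition 1 thus gives $2b_{\rm val}\le b_{\rm peak}+T$.

Peaks and valleys alternate. Match each peak with the next valley or, if there is none, with the first point after $I$. The decreases of $b$ sum to $T/2$, so $b_{\rm peak}\le b_{\rm val}+T/2$. Hence $b_{\rm val}\le3T/2$. There are at most $3V/2$ valleys, and at most $3V+1\le4V$ crossings.

For the second part we may assume $k\ge8$, since the loss never exceeds $n_b/2$. Choose $u<1/2$ with $\mathrm{OPT}(u)\ge\mathrm{OPT}(1/2)-n_b/k^2$, and let $y$ be optimal over $\mathcal P(u)$. Let $N=|I|$, and consider the polygonal line through the points $(x/N,y(x))$, $x\in I$.

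Integrating the number of crossings over all directions shows that its total turning angle is at most $4\pi V$. Letting $\theta\downarrow0$ shows that $y$ has total variation at most $(4V+1)/2$ on $I$. The length of the line is therefore at most $3V$.

Let $j=\lfloor k/4\rfloor-1$. Start a new interval whenever the cumulative length passes a multiple of $3V/j$, or the cumulative angle passes a multiple of $4\pi V/j$. This gives at most $2j+1$ intervals. Inside each, the length is at most $3V/j$ and the turning angle is at most $4\pi V/j$.

On such an interval $[x_1,x_2]$, let $H$ be the largest vertical distance between $y$ and its chord. The triangle formed by the chord and a farthest point has doubled area $H(x_2-x_1)/N$. Expanding this determinant over pairs of edges bounds it by the squared length times the turning angle. Thus
$$H(x_2-x_1)=O(NV^3/j^3).$$

Put $\tilde y=(\text{chord}-H)_+$ on the interval. This function has at most two linear pieces and satisfies $0\le y-\tilde y\le2H$. Put $\tilde y=0$ outside $I$. Then $\tilde y$ is feasible, and it has at most $4j+4\le k$ pieces. Its loss is $O(NV^3/k^2)\max b$. Finally, $N\max b\le NT/2\le Vn_b/2$. □

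## 6 Sparse Random Instances

In a randomly generated instance, most consumption vectors do not occur, and $b$ is far from smooth. We show that it is enough for the *expected* demand to be regular.

Fix a profile $\varphi$. It is either as in Corollary 1 or, for $d=1$, the indicator of an interval $[\alpha,\beta]$ with $0<\alpha<\beta\le1$. For each $C$, let the demands $b(x)$ be independent random variables in $[0,1]$, with means
$$\rho(x)=p\,\varphi(x/C),\qquad p=p(C).$$
The item set is $X=\{x:b(x)>0\}$. Put $\mu=pC^d$. For demands in $\{0,1\}$, the expected number of items is of order $\mu$.

**Theorem 5.** *There is a constant $K_\varphi$ such that the following holds for every fixed $k$, as $C\to\infty$. If $\mu^2/(C^d\log C)\to\infty$, then with probability tending to one,*
$$\mathrm{OPT}(1/2)-\mathrm{lb}_k\le K_\varphi\,k^{-2/d}\,n_b$$
*simultaneously for all cost functions $c$. For nondecreasing cost functions, which include vector packing, the condition $\mu\to\infty$ suffices.*

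*Proof.* Put $\eta=k^{-2/d}/2$. Constants in $O(\cdot)$ depend only on $\varphi$. Every event used below depends only on $b$ and has probability tending to one. In particular, $n_b=\Theta(\mu)$ by Chebyshev's inequality. Let $y$ be optimal over $\mathcal P(1/2)$.

*Step 1: a uniform estimate.* We have
$$(b-\rho)^\top f=o(\mu) \tag{6.1}$$
uniformly over the functions $f:\{0,\dots,C\}^d\to[0,1/2]$ that are nondecreasing, or linear on each of at most $k$ boxes.

To see this, divide the domain into $M^d$ nearly equal cells, with $M$ fixed. On each cell, the masses of $b$ and $\rho$ differ by $o(\mu)$, and both are $O(\mu/M^d)$. The oscillations of a function that is monotone in each coordinate telescope along diagonals of cells, so they sum to $O(M^{d-1})$. This also applies to the cells inside each linear piece, and only $O(kM^{d-1})$ cells meet two pieces. The error in (6.1) is thus $o(\mu)+O(k\mu/M)$, and $M$ is arbitrary.

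*Step 2: reduction to a dense instance.* It suffices to construct an item set $X'\supseteq X$ in $[0,C]^d$, a demand $\rho'\le\rho$ supported in $X'$, and a feasible solution $y'\le1/2$ for $(X',c)$ such that
$$(\rho')^\top y'\ge b^\top y-O(\eta\mu). \tag{6.2}$$
We require $\omega(\rho',\cdot)\le\omega(\rho,\cdot)$ in the smooth case. In the other case, we require $\rho'$ to be constant on an interval and zero elsewhere.

Indeed, Theorem 2 or Theorem 4 then gives a function $\tilde y$, linear on $k$ boxes and feasible for $X'$, with $(\rho')^\top\tilde y\ge(\rho')^\top y'-O(\eta\mu)$. Its restriction to $X$ is feasible. By (6.1) and $\rho\ge\rho'$, we get $b^\top\tilde y\ge(\rho')^\top\tilde y-o(\mu)$, which proves the theorem.

*Step 3: nondecreasing costs.* Take $X'=\{0,\dots,C\}^d\setminus\{0\}$ and $\rho'=\rho$. Let $y'(x)$ be the largest value of $y$ on an item $z\le x$, or zero if there is none. Shrinking or removing items does not increase the cost, so $y'$ is feasible. It is nondecreasing and dominates $y$, so (6.1) gives (6.2).

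*Step 4: pseudorandomness for general costs.* In the smooth case, take $\rho'=(\rho-\eta p)_+$. We have $\delta_v\rho'\ge\delta_v\rho$ where $\rho'>0$, and $\delta_v\rho'\ge0$ elsewhere. Comparing negative parts gives $\|\delta_v\rho'\|\le\|\delta_v\rho\|$. In the interval case, obtain $\rho'$ by removing a fraction $\eta/2$ of the interval at each end.

Let $G$ be the support of $\rho'$, and let $X'=X\cup G$. Take $t=\lfloor\theta C\rfloor$, with $\theta>0$ a sufficiently small constant depending on $\eta$ and $\varphi$. Let $G^+$ be the set of lattice points within distance $t$ of $G$. For large $C$,
$$\rho\ge\eta p/2\ \text{ on }G^+,\qquad\|\rho-\rho'(\cdot-v)\|=O(\eta\mu)\ \text{ for }|v|\le t. \tag{6.3}$$

Put $\nu=b/\rho$ on $G^+$. For every cube $R\subseteq G^+$ with $t$ points per side, and every $v$ with $v-R\subseteq G^+$, we claim that
$$\Big|t^{-d}\sum_{z\in R}\nu(z)-1\Big|\le\eta,\qquad\Big|t^{-d}\sum_{z\in R}\nu(z)\nu(v-z)-1\Big|\le\eta. \tag{6.4}$$

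In the second sum, the possible term with $z=v-z$ is at most $4/(\eta p)^2=o(t^d)$. Each other term has mean one. Grouping them by unordered pairs $\{z,v-z\}$ gives independent variables in $[0,8/(\eta p)^2]$. By the Chernoff bound, the failure probability is at most $2\exp(-\Omega(\eta^4p^2t^d))$. The first sum is handled in the same way. Since $p^2C^d/\log C\to\infty$, a union bound over the $O(C^{2d})$ choices proves (6.4).

*Step 5: the dense solution.* Let $Z=U-U'$, with $U,U'$ independent and uniform on $\{0,\dots,t-1\}^d$. Let $\tau=(1-\eta)^3/(1+\eta)^4$. Define
$$y'(x)=\tau\,\mathbb E\big[y(x+Z)\,\nu(x+Z)\big]\ \text{ for }x\in G,\qquad y'=0\ \text{ on }X'\setminus G .$$
By (6.4), $y'\le1/2$. A configuration over $X'$ with at most two copies in $G$ therefore has value at most 1.

For any other configuration, split the copies in $G$ into blocks of three, four or five. For a block $x_1,\dots,x_r$, draw independent copies $U_1,\dots,U_r$ of $U$. Put $z_i=x_i+U_i-U_{i+1}$, with cyclic indices, and $\Pi=\prod_i\nu(z_i)$. Then
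$$(1-\eta)^3\le\mathbb E\Big[\prod_{j\ne i}\nu(z_j)\ \Big|\ U_i,U_{i+1}\Big]\le(1+\eta)^3. \tag{6.5}$$
To prove this, first average over $U_{i+2}$. The sum $z_{i+1}+z_{i+2}$ does not depend on this variable, so the second estimate of (6.4) removes two factors. The first estimate removes the remaining $r-3\le2$ factors, one at a time.

It follows that $0<\mathbb E\,\Pi\le(1+\eta)^4$. Reweight the law of the block by $\Pi/\mathbb E\,\Pi$. Under the new law, all the $z_i$ are in $X$, and $\sum z_i=\sum x_i$. By (6.5), the expectation of $y(z_i)$ is at least $y'(x_i)$. Replacing every block in this way gives a random configuration over $X$ with the original total. Taking expectations in its dual constraint proves that $y'$ is feasible.

It remains to check (6.2). Put $\psi(z)=\mathbb E\,\rho'(z-Z)/\rho(z)$ on $G^+$, and $\psi=0$ elsewhere. Then
$$(\rho')^\top y'=\tau\sum_zb(z)y(z)\psi(z)\ \ge\ \tau\,b^\top y-\sum_zb(z)\big(1-\psi(z)\big)_+ .$$
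The last sum does not depend on $c$. Its mean is $O(\eta\mu)$ by (6.3), and its variance is $O(\mu)$. Since $\tau=1-O(\eta)$, inequality (6.2) follows. □

## 7 Conclusions and Perspectives

When columns depend only on their total consumption and (H) holds, regularity passes from the demands to an optimal dual solution. This supports the linear restrictions of [14] in the two settings left open there: maximum waste and several resources. For smooth demands, $k$ boxes lose $O(k^{-2/d})$ per item. Over all cost functions, no fixed polynomial degree does better.

The lower bound uses load-dependent costs, so a faster rate remains possible for unit costs. We also leave open the rate when (H) fails and two-item columns matter. Finally, our constants are large and Theorem 5 is asymptotic, so the results do not predict the number of groups needed on the small instances tested in [14].
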